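# THE GENERALIZED EQUAL AREA RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a discounted infinite horizon control problem that is not concave in the state, each initial state \(x\) has a set \(P(x)\) of initial costates whose paths satisfy the Euler equation and keep the costate bounded. We show that the correspondence \(P\) alone, with no other knowledge of the objective or the discount rate, determines the value function up to an additive constant. This holds on \(\mathbb R^n\) for every \(n\), with or without time stationarity. We assume a smooth Hamiltonian with standard growth bounds, an a priori bound on costates, and growth of the state at a rate below the discount rate.

Differences in value are given by a minimax formula which extends Maxwell's equal area rule and needs no regularity of the graph of \(P\). They depend on this graph in a Hölder continuous way. When the integrand is smooth, \(P\) therefore determines the Skiba points, and in the stationary case all of the optimal costates. The extreme points of the sets \(P(x)\) do not suffice for this, even in one dimension.

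## I. Introduction

This paper shows that for a broad class of infinite horizon problems the value function can be recovered from the phase diagram. The question arises whenever increasing returns destroy concavity, as in the growth models of Skiba [18] and of Dechert and Nishimura [9]. Several paths from the same initial state may then satisfy the Euler equation and the transversality condition. The phase diagram displays these candidates, but does not say which is best.

Brock and Dechert [5] asked how far the choice can be made without specifying the objective function. For stationary problems they showed that an optimal costate is an extreme point of the set \(P(x)\) of candidate costates. With one state variable this leaves two candidates, and with more it may leave many. To choose among them one still has to evaluate the Hamiltonian.

For one state variable, Wagener [20] and Kiseleva and Wagener [12] have since related the existence of indifference points to bifurcations of the phase portrait. Moghayer and Wagener [15] compare candidates by means of areas in the phase plane. With several state variables, the usual practice is to choose functional forms and compare values numerically. See Haunschmied et al. [11] and Grass et al. [10].

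We prove that the correspondence \(P\) already contains the answer in every dimension. Our formula for \(V(x)-V(y)\) uses only the graph of \(P\) as a set of points. It does not use the objective, the discount rate, or the motion along the graph. The objective may depend on time, so the identity between value and Hamiltonian on which [5] rests is not needed. Nothing is assumed about convergence to steady states or cycles. We do require a smooth Hamiltonian on all of \(\mathbb R^{2n}\), together with the growth and costate bounds (A1)–(A3) below. State constraints and Inada singularities are therefore not covered.

The closest mathematical work concerns dissipative dynamics. On a compact state space, the graph of \(P\) for a stationary problem is the global attractor of the state-costate equations in reversed time. Arnaud, Su and Zavidovique [3] study the case in which this attractor is the graph of a function. Arnaud, Humilière and Viterbo [2] obtain the value function from a generalized Lagrangian submanifold whose support lies in the attractor. That object is constructed from the flow, and they note that a support does not in general determine such an object. Arnaud and Fejoz [1] combine rescaling by the flow with a bound of Shelukhin [17] to prove uniqueness of smooth invariant Lagrangian submanifolds. On a torus the same bound should give another route to our Theorems 3 and 4, although we have not found them stated. Our proof does not use it.

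Our tool is the finite dimensional minimax of Chaperon [6] and Viterbo [19]. The device of a large penalty that vanishes on a given closed set is borrowed from the wrapping constructions of sheaf theory; see Kuo, Shende and Zhang [13].

Section II sets up the problem and shows that the costates discarded by the extreme point principle carry essential information. Section III states the rule and its consequences. All proofs are collected in section IV.

## II. Candidates and Their Values

For \(x_0\in\mathbb R^n\) and \(r>0\), let

\[
V(x_0)=\sup\int_0^\infty e^{-rt}f(t,x,\dot x)\,dt\qquad\text{subject to: } x(0)=x_0, \tag{1}
\]

where the supremum is over locally absolutely continuous paths.¹ The integrand is concave and upper semicontinuous in \(\dot x\). It may take the value \(-\infty\), which allows for fewer controls than states. No concavity in \(x\) is assumed. The Hamiltonian is

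\[
H(t,x,p)=\sup_v\{f(t,x,v)+p\cdot v\},
\]

which is convex in \(p\). An *extremal* is a solution of

\[
\dot x=H_p(t,x,p),\qquad \dot p=rp-H_x(t,x,p). \tag{2}
\]

The following assumptions are in force throughout.

**(A1)** \(H\) is finite and smooth, and for some \(L\),

\[
|H(t,0,0)|\le L,\qquad |H_x|\le L(1+|p|),\qquad |H_p|\le L(1+|x|+|p|). \tag{3}
\]

For each \(a\), the second derivatives of \(H\) in \((x,p)\) are bounded on the set where \(|p|\le a\).

**(A2)** There are \(M,\kappa>0\) such that every extremal satisfies

\[
|p(t)|\le M\bigl(1+e^{-\kappa(T-t)}|p(T)|\bigr)\qquad\text{for }t\le T.
\]

**(A3)** There is a \(g\in[0,r)\), and for each \(a\) a constant \(C_a\), such that every extremal with \(|p|\le a\) on \([t,T]\) satisfies

\[
|x(T)|\le C_a(1+|x(t)|)\,e^{g(T-t)}.
\]

Assumption (A2) holds, for instance, if \(H_x\) is bounded. Further examples are given in section III.

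A *candidate* is an extremal on \([0,\infty)\) with bounded costate. This is our form of the transversality condition.² Let \(P(x)\) be the set of initial costates of the candidates that start at \(x\), and let \(J(x,p)\) be the payoff of the candidate that starts at \((x,p)\). We call

\[
\Lambda=\{(x,p)\mid p\in P(x)\}
\]

the *diagram* of the problem. Write \(V_T\) for the value of the problem on \([0,T]\) with a free endpoint.

**Lemma 1:** The diagram is closed, each \(P(x)\) is nonempty and lies in the ball \(|p|\le M\), and \(J\) is continuous on \(\Lambda\). Moreover,

\[
V(x)=\max_{p\in P(x)}J(x,p),\qquad |V(x)-V_T(x)|\le C(1+|x|)e^{-(r-g)T}. \tag{4}
\]

Let \(P^*(x)\) be the set of maximizers in (4). A *Skiba point* is a state at which \(P^*(x)\) has more than one element. The next lemma recovers \(P^*\) from \(V\). Its first part is the usual envelope theorem, and its second part is the argument of [5].

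**Lemma 2:** Suppose that \(f\) is finite and smooth. Then \(V\) has the directional derivatives

\[
V'(x;h)=\max_{p\in P^*(x)}p\cdot h. \tag{5}
\]

If \(f\) is also independent of \(t\), then \(J=H/r\) on \(\Lambda\), and \(P^*(x)\) is the set of extreme points of its own convex hull.

For a stationary problem with one state variable, the principle of [5] retains only the largest and smallest elements of \(P(x)\). Even knowing these two at every state does not settle the choice between them.

**Theorem 1:** There are two stationary problems with \(n=1\), with finite smooth integrands and the same discount rate, which satisfy (A1)–(A3) and have the following properties. They have the same \(\max P(x)\) and the same \(\min P(x)\) for every \(x\). The state \(0\) is a Skiba point of the first and not of the second.

In the first of these problems, the diagram consists of an unstable focus and two stable manifolds that spiral out of it. Along each of them \(dJ=p\,dx\). The difference in value between the top and bottom candidates over \(x\) is therefore \(\int p\,dx\) along the double spiral that joins them. The Skiba point is where a vertical segment closes this spiral into a loop of signed area zero. This is Maxwell's equal area rule, and it uses the inner turns of the spiral.

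This argument needs the competing candidates to be joined within \(\Lambda\) by curves along which \(dJ=p\cdot dx\). In general there is no reason for such curves to exist. With one periodic state variable and seasonal forcing, \(\Lambda\) is already the attractor of a dissipative map of the annulus. Such attractors can contain indecomposable continua (Birkhoff [4], Charpentier [7]).

Nor is it a general feature of optimization that the diagram determines the solution. Call

\[
W(x)=\max_\xi S(x,\xi)
\]

a *static problem* if \(\xi\) is finite dimensional and \(S\) is the sum of a negative definite quadratic form in \(\xi\) and a smooth Lipschitz function of \((x,\xi)\). Its diagram is

\[
\Lambda_S=\{(x,S_x(x,\xi))\mid S_\xi(x,\xi)=0\}.
\]

For example, let

\[
S=\psi(\xi)+\eta(\sin x-a)\beta(\xi),\qquad |a|<1.
\]

Here \(\psi\) is even, equals \(-\xi^2\) far out, and has exactly three critical points: maxima at \(\pm1\) and a minimum at \(0\). The function \(\beta\) has compact support and equals \(-1,0,1\) near \(-1,0,1\) respectively. For small \(\eta>0\), the diagram consists of the curves \(p=0\) and \(p=\pm\eta\cos x\), whatever the value of \(a\). But \(W(x)=\psi(1)+\eta|\sin x-a|\), so the indifference points move with \(a\).

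## III. The Generalized Equal Area Rule: The Multidimensional Case

We replace the line integral along \(\Lambda\) by a saddle value of Riemann sums.

Let \(F\) be the sum of a nondegenerate quadratic form \(Q\) and a Lipschitz function on a Euclidean space. Let \(E^-\) and \(E^+\) be the negative and positive eigenspaces of \(Q\). Take a sphere \(\Sigma\) about the origin in \(E^-\), so large that \(F<\min_{E^+}F\) at all points of \(E^-\) on or outside \(\Sigma\).

**Definition:** The *minimax* \(c(F)\) is the infimum of the numbers \(a\) such that \(\Sigma\) is a boundary, in homology modulo 2, within the set \(\{F\le a\}\).

This does not depend on the choice of \(\Sigma\). When \(Q\) is negative definite, \(c(F)=\max F\).

Let \(d(x,p)\) be the Euclidean distance from \((x,p)\) to \(\Lambda\), and put

\[
\rho=1+\sup\{|p|\mid (x,p)\in\Lambda\}.
\]

For variables \(u_1,\dots,u_N,p_1,\dots,p_N\in\mathbb R^n\), write \(x_i=x+u_1+\dots+u_i\), with \(x_0=x\). Define

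\[
A_{k,N}(x,y)=c\left(\sum_{i=1}^N p_i\cdot(x_{i-1}-x_i)-\frac kN\sum_{i=1}^N d(x_{i-1},p_i)+\rho\,|x_N-y|\right). \tag{6}
\]

The first sum is the nondegenerate form \(-\sum p_i\cdot u_i\). It is a Riemann sum for \(\int p\cdot dx\) along a path from \(x_N\) to \(x\). The second term penalizes departures from the diagram, and the third ties \(x_N\) to \(y\). The problem enters (6) only through the set \(\Lambda\).

**Theorem 2** (Generalized Equal Area Rule): Assume (A1)–(A3). There is a \(\theta>0\), and for each \(b\) a constant \(C\), such that if \(|x|,|y|\le b\) and \(k\ge C\), then

\[
\bigl|A_{k,N}(x,y)-[V(x)-V(y)]\bigr|\le Ck^{-\theta} \tag{7}
\]

for all sufficiently large \(N\). In particular,

\[
V(x)-V(y)=\lim_{k\to\infty}\ \limsup_{N\to\infty}\ A_{k,N}(x,y).
\]

The rule holds because of discounting. In present value coordinates, the flow from date \(0\) to date \(T\) changes \(p\cdot dx\) only by the differential of the payoff earned up to \(T\). It also squeezes the whole diagram, however complicated, into a slab of width of order \(e^{-rT}\). We show that within so thin a slab the Riemann sums contribute almost nothing to the minimax. What remains is the difference of the payoffs.

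**Theorem 3** (Determination Theorem): Let two problems on \(\mathbb R^n\) satisfy (A1)–(A3). Their integrands and discount rates may differ. If \(P_2(x)\subseteq P_1(x)\) for every \(x\), then:

(i) \(V_1-V_2\) is constant.

(ii) If both integrands are finite and smooth, the problems have the same Skiba points, and the same optimal costate at every other state.

(iii) If in addition both are stationary, then \(P_1^*(x)=P_2^*(x)\) for every \(x\).

The constant in (i) cannot be recovered, since adding a constant to \(f\) leaves the diagram unchanged. The conclusion also survives small errors in the diagram.

**Theorem 4** (Stability Theorem): Let a problem satisfying (A1)–(A3) have diagram \(\Lambda\), value \(V\) and exponent \(\theta\). For each \(b\) there is a \(C\) with the following property. Let \(W\) be the value function of any problem satisfying (A1)–(A3), or of any static problem. Suppose that every point of its diagram is within distance \(\delta\) of \(\Lambda\), where \(0<\delta\le\frac12\). Then

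\[
\bigl|[W(x)-W(y)]-[V(x)-V(y)]\bigr|\le C\delta^{\theta/(1+\theta)}\qquad\text{for }|x|,|y|\le b.
\]

Note that \(C\) does not depend on the second problem. We do not claim that the exponent is the best possible.

**Applications: Adjustment Cost Models**

Consider a firm with \(n\) capital stocks which solves

\[
\max\int_0^\infty e^{-rt}[R(t,x)-\Phi(I)]\,dt\qquad\text{subject to: }\dot x=G(t,x)+BI,
\]

where \(B\) is any matrix and \(I\) is unrestricted. Suppose that the data are smooth and that:

- \(\Phi\) is uniformly convex;
- \(R(t,0)\), \(G(t,0)\), and the first and second \(x\)-derivatives of \(R\) and \(G\) are bounded;
- \(h\cdot G_xh\le g|h|^2\) for all \(h\), where \(0<g<r\).

The last condition holds under proportional depreciation. The Hamiltonian is \(R+\Phi^*(B^{\mathsf T}p)+p\cdot G\), where \(\Phi^*\) is the convex conjugate, and it satisfies (A1). Along extremals,

\[
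\frac{d|p|}{dt}\ge(r-g)|p|-\sup|R_x|,\qquad \frac{d|x|}{dt}\le g|x|+C(1+|p|),
\]

which give (A2) and (A3).

Revenue may have any pattern of increasing returns, complementarities and seasonal variation consistent with these bounds. Two such firms with the same candidate shadow prices at every capital stock place the same value on every change in the stock.

**Periodic Hamiltonians**

Let \(H\) be smooth, stationary and periodic in \(x\), with \(H_{pp}\) positive definite and with superlinear growth in \(p\). Along extremals,

\[
\dot H=r\,p\cdot H_p\ge r[H-H(x,0)].
\]

Hence candidates and finite horizon solutions stay in the set \(\{H\le\max_xH(x,0)\}\). The usual modification that makes \(H\) quadratic in \(p\) and independent of \(x\) for large \(|p|\) changes neither \(\Lambda\) nor \(V\), and it yields (A1)–(A3). Thus on a torus the global attractor, as a set, determines the solution of the discounted Hamilton–Jacobi equation up to a constant.

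## IV. Appendix

**Lemma 1:** We use the existence theorem and the Hamiltonian necessary conditions in Clarke [8, sections 4.1 and 4.2]. When \(H\) is smooth and satisfies (3), they show that the free endpoint problem on a finite interval \([t,T]\) has a solution, which is the state of an extremal with \(p(T)=0\).

By (A2), such an extremal has \(|p|\le M\). Letting \(T\to\infty\) in (A2) gives the same bound for every candidate, so \(\Lambda\) is closed.

Along an extremal \(f=H-p\cdot H_p\), so \(|f|\le C(1+|x|)\) when \(|p|\le M\). By (A3), the payoff earned after date \(T\) on such an extremal is at most \(C(1+|x(0)|)e^{-(r-g)T}\) in absolute value. Hence \(J\) is finite and continuous on \(\Lambda\).

For \(T<T'\) we may truncate the solution on \([0,T']\), or continue the solution on \([0,T]\) by a solution on \([T,T']\). This gives

\[
|V_{T'}(x)-V_T(x)|\le C(1+|x|)e^{-(r-g)T}.
\]

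So \(\lim V_T\) exists, and it is at least \(V\). A subsequence of the finite horizon solutions converges to a candidate, whose payoff is \(\lim V_T(x)\) by the tail estimate. This proves (4). ///

**Lemma 2:** Let \(p\in P^*(x)\), and add \(\max(1-t,0)h\) to the corresponding path. By the Euler equation,

\[
V(x+h)\ge V(x)+p\cdot h-C|h|^2,
\]

uniformly for bounded \(x\) and \(|h|\le1\). Thus \(V\) is continuous and \(P^*\) has a closed graph. For \(p\in P^*(x)\) and \(p_s\in P^*(x+sh)\) we get

\[
s\,p\cdot h-Cs^2\le V(x+sh)-V(x)\le s\,p_s\cdot h+Cs^2,
\]

and (5) follows as \(s\downarrow0\).

In the stationary case \(\frac d{dt}(e^{-rt}H)=-re^{-rt}f\) along extremals, and \(e^{-rt}H\to0\) along candidates. Hence \(J=H/r\). Since \(f\) is differentiable in \(\dot x\), \(H\) is strictly convex in \(p\). It is constant on \(P^*(x)\), so no point of that set is a proper convex combination of others. ///

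**Theorem 1:** Let \(U\) be smooth and even, with \(U'\) and \(U''\) bounded and \(U\to-\infty\) as \(|x|\to\infty\). Suppose that its only critical points are nondegenerate maxima at \(\pm1\) and a minimum at \(0\) with \(4U''(0)>r^2\). Put \(H_0=\frac12p^2+U(x)\), so that

\[
\dot x=p,\qquad \dot p=rp-U'(x).
\]

Since \(\dot H_0=rp^2\), every candidate is bounded and converges to a rest point. The diagram \(\Lambda_0\) therefore consists of the unstable focus at the origin and the stable manifolds of the saddles \((\pm1,0)\).

Follow the stable manifold of \((1,0)\) backward in time. The outer branch is a graph over \((1,\infty)\). The inner branch stays in \(|x|<1\) and spirals into the origin. It first meets \(p=0\) at a point \((-a,0)\) with \(0<a<1\). Let \(\Gamma_+\) be the resulting graph over \([-a,\infty)\), and let \(\Gamma_-=-\Gamma_+\). Let \(\Delta\) be the open region between them over \(|x|<a\).

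Apart from arcs of \(\Gamma_\pm\), the boundary of \(\Delta\) consists of two vertical segments, across which the flow points outward. So \(E=\Gamma_+\cup\Gamma_-\cup\overline\Delta\) is invariant in backward time, and \(\Lambda_0\subseteq\Gamma_+\cup\Gamma_-\cup\Delta\).

Choose a smooth function \(\Theta(x,p)\) which equals \(1\) near \(\Gamma_+\) and for \(x\ge1\), equals \(0\) near \(\Gamma_-\) and for \(x\le-1\), and is independent of \(p\) for large \(|p|\). Put \(H_\eta=H_0+\eta\Theta\), with diagram \(\Lambda_\eta\).

For small \(\eta\ge0\), \(H_\eta\) is uniformly convex in \(p\), and \(|\partial_xH_\eta|\le rM\) for a fixed \(M\ge1\). So its integrand is finite and smooth, and (A1)–(A3) hold. The flow is unchanged near \(\Gamma_\pm\) and still points outward across the two segments. Hence \(\Gamma_\pm\subseteq\Lambda_\eta\), and \(E\) is still invariant in backward time.

The set

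\[
Z=\bigl(\operatorname{supp}\nabla\Theta\cap\{|p|\le M\}\bigr)\setminus\Delta
\]

is compact and disjoint from \(\Lambda_0\). Every extremal of \(H_0\) from \(Z\) therefore reaches \(|p|>M\). By compactness the same holds for \(H_\eta\) when \(\eta\) is small, so \(Z\cap\Lambda_\eta=\emptyset\).

A candidate of \(H_\eta\) that started outside \(E\) would stay outside \(E\) and would avoid \(Z\). It would then be a candidate of \(H_0\), which is impossible. Thus

\[
\Gamma_+\cup\Gamma_-\subseteq\Lambda_\eta\subseteq E,
\]

and \(\max P(x)\) and \(\min P(x)\) do not depend on \(\eta\).

At \(x=0\) these two costates are opposite. By Lemma 2 their values differ by \(\eta/r\), and no costate between them is optimal. So \(0\) is a Skiba point exactly when \(\eta=0\). ///

**Properties of the minimax:** We use the following standard facts for sums of a nondegenerate quadratic form and a Lipschitz function. See Viterbo [19], Wei [21], and Roos [16, Propositions 2.7 and 4.4 and the appendix on the minmax].

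**(M1)** If \(F\) and \(F'\) have the same quadratic part and \(F\le F'+a\), then \(c(F)\le c(F')+a\).

**(M2)** If \(F\) is \(C^1\), then \(c(F)\) is a critical value of \(F\).

**(M3)** If \(F\) and \(F'\) depend on separate variables, then \(c(F+F')\le c(F)+c(F')\). (Take the product of two spanning chains.) If \(F'\) is a nondegenerate quadratic form, then \(c(F+F')=c(F)\).

**(M4)** Let \(F_s\), \(0\le s\le1\), be a jointly \(C^1\) family with a fixed quadratic part and uniformly Lipschitz remainders. Then \(c(F_1)-c(F_0)\) lies between the least and greatest values of \(\partial_sF_s\), taken over all \(s\) and all critical points of \(F_s\).

In particular, the minimax is constant if every critical point lies on a smooth curve of critical points, parametrized by \(s\), along which the value is constant. Indeed \(\partial_sF_s=0\) at such points.

**Chains:** The following construction is Chaperon's. Let \(h_1,\dots,h_N\) be Lipschitz functions on \(\mathbb R^{2n}\), called *links*, and let \(w\) be Lipschitz on \(\mathbb R^n\). The *chain* from \(x\) with terminal function \(w\) is the function of \((u_i,p_i)\) given by

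\[
F=\sum_{i=1}^N\bigl[h_i(x_{i-1},p_i)-p_i\cdot u_i\bigr]+w(x_N),\qquad x_i=x+u_1+\dots+u_i.
\]

For smooth data, its critical points are the solutions of

\[
u_i=\partial_ph_i(x_{i-1},p_i),\qquad p_{i-1}-p_i=\partial_xh_i(x_{i-1},p_i),\qquad p_N=w'(x_N). \tag{A.1}
\]

The case \(i=1\) of the second equation defines \(p_0\), and \(\partial F/\partial x=p_0\) at a critical point.

Let \(K(t,x,p)\) be smooth, with bounded first and second derivatives. An *orbit* of \(K\) solves \(\dot x=K_p\), \(\dot p=-K_x\), and its *action* is \(\int(K-p\cdot\dot x)\,dt\). For orbits that run from \((x,p)\) to \((x',p')\) over a fixed time interval, the first variation formula is

\[
d(\text{action})=p\cdot dx-p'\cdot dx'. \tag{A.2}
\]

If the interval has small length \(\tau\ge0\), the map \((x,p)\mapsto(x,p')\) has derivative uniformly close to the identity, so it is a diffeomorphism. Define the link

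\[
h(x,p')=p'\cdot(x'-x)+\text{action}.
\]

By (A.2), \(\partial_{p'}h=x'-x\) and \(\partial_xh=p-p'\), so \(h\) is Lipschitz. For \(t\) in the interval,

\[
h(x,p')=\tau K(t,x,p')+O(\tau^2)\quad\text{uniformly.} \tag{A.3}
\]

The links of a fine partition of a time interval form an *exact chain* for \(K\). Subintervals of length zero are allowed, and give \(h=0\). By (A.1), the critical points of an exact chain are the orbits which start over \(x\) and end on the graph of \(w'\). The critical value is the action plus \(w\).

**Cutting off the Hamiltonian:** Let \(0\le\varphi\le1\) be smooth, equal to \(1\) on the unit ball and to \(0\) outside the ball of radius \(2\). For \(\ell\ge1\) put

\[
H^\ell=\varphi(x/\ell)\varphi(p/\ell)H.
\]

By (3), \(|H|\le C(1+|p|)(1+|x|+|p|)\). Hence \(H^\ell\) satisfies (3) with a constant independent of \(\ell\). After enlarging \(L\), Gronwall's inequality shows that solutions of (2) for \(H^\ell\) satisfy

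\[
1+|p(t)|\le e^{LT}(1+|p(s)|),\qquad 1+|x(t)|\le e^{LT}\Bigl(1+|x(s)|+\max_{[0,T]}|p|\Bigr) \tag{A.4}
\]

for all \(s,t\in[0,T]\). Thus, given \(T\), a bound on the state at one date and a bound on the costate at one date, such solutions are true extremals once \(\ell\) is large. We also take \(L\) to be a Lipschitz constant for the vector field (2) on \(|p|\le M+1\).

Pass to present values by setting

\[
\hat H(t,x,q)=e^{-rt}H^\ell(t,x,e^{rt}q).
\]

Its orbits are the curves \((x(t),e^{-rt}p(t))\), where \((x,p)\) solves (2) for \(H^\ell\). The action of a true extremal is its payoff.

A *forward chain* is an exact chain for \(\hat H\) on \([0,T]\). A *backward chain* is an exact chain for \(-\hat H(T-t,\cdot)\). The orbits of the latter are those of \(\hat H\) run in reverse, with the opposite action.

The next lemma is a form of Joukovskaia's theorem that minimax and optimal values agree for convex Hamiltonians (see [16]).

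**Lemma 3:** Let \((x^*,p^*)\) be an extremal on \([0,T]\) with payoff \(J^*\), and let \(w\) be smooth and Lipschitz. Fix \(\ell\) sufficiently large. As the mesh \(\tau\) tends to zero:

(a) the forward chain from \(x^*(0)\) has minimax at least \(J^*+w(x^*(T))-O(\tau)\);

(b) the backward chain from \(x^*(T)\) has minimax at most \(-J^*+w(x^*(0))+O(\tau)\).

*Proof.* By convexity, \(H\) is at least

\[
H^\flat(t,x,p)=H(t,x,p^*(t))+H_p(t,x,p^*(t))\cdot(p-p^*(t)).
\]

By (A1), \(H^\flat\) satisfies bounds of the form (3) on \([0,T]\). Cut it off in the same way as \(H\). By (A.3), the forward chain of \(H\) is pointwise at least that of \(H^\flat\), up to \(O(\tau)\). For backward chains the inequality is reversed.

For large \(\ell\), the critical points of the chains of \(H^\flat\) solve the equations without the cutoff. The state equation is \(\dot x=H_p(t,x,p^*(t))\), which does not involve \(p\). Hence the state is \(x^*\). Along it,

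\[
H^\flat-p\cdot\dot x^*=H(t,x^*,p^*)-p^*\cdot\dot x^*.
\]

So the only critical value is \(J^*+w(x^*(T))\) in case (a), and \(-J^*+w(x^*(0))\) in case (b). Now apply (M2) and (M1). ///

**Lemma 4:** Let \(S(x,\xi)\) be a nondegenerate quadratic form in \(\xi\) plus a smooth Lipschitz function, and put \(W(x)=c(S(x,\cdot))\). Fix \(x,y,k\) and \(0<\delta\le1\). Suppose that \(d<\delta\) at every point of \(\Lambda_S\) over the ball \(|x'-x|\le k+|x-y|\). Then

\[
A_{k,N}(x,y)\ge W(x)-W(y)-(3k+\rho)\delta \tag{A.5}
\]

for all \(N\) beyond a bound that does not depend on \(S\). The same conclusion holds if \(W\) is the value function of a problem satisfying (A1)–(A3) whose diagram lies in \(\{d<\delta\}\).

*Proof.* Mollify \(\max(d-2\delta,0)\) at scale \(\delta\). The result \(K\) is 1-Lipschitz, has bounded second derivatives, vanishes on \(\{d<\delta\}\), and satisfies \(K\ge d-3\delta\). Put

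\[
w(x')=\rho\sqrt{\delta^2+|x'-y|^2},\qquad 
\mathcal K=-\sum_{i}\Bigl[\frac kNK(x_{i-1},p_i)+p_i\cdot u_i\Bigr].
\]

By (M1), \(A_{k,N}(x,y)\ge c(\mathcal K+w(x_N))-(3k+\rho)\delta\).

Consider the family

\[
F_s=\mathcal K+S\bigl(x_N+s(y-x_N),\xi\bigr)+s\,w(x_N).
\]

At a critical point \(|u_i|\le k/N\) and \(S_\xi=0\). The hypothesis then gives \(|S_x|\le\rho\), so

\[
\partial_sF_s=S_x\cdot(y-x_N)+w(x_N)\ge0.
\]

At \(s=1\) the variables separate. By (M4) and (M3),

\[
c\bigl(\mathcal K+S(x_N,\xi)\bigr)\le c\bigl(\mathcal K+w(x_N)\bigr)+W(y).
\]

It remains to show that the left side is \(W(x)\).

Replace \(K\) by \(sK\), and let \(N>k\sup\|K''\|\). At a critical point, \((x_N,p_N)\in\Lambda_S\) and \(|x_N-x|\le k\), so \(K\) vanishes near \((x_N,p_N)\). The equation

\[
u_N=-\frac{sk}N K_p(x_N-u_N,p_N)
\]

gives \(|u_N|\le(k/N)\sup\|K''\|\,|u_N|\), so \(u_N=0\). Then \(p_{N-1}=p_N\) by (A.1). By induction all the points \((x_i,p_i)\) coincide, and the derivative in \(s\) is zero. By (M4) we may therefore take \(K=0\).

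Finally, replace \(S(x_N,\xi)\) by \(S(x+s(x_N-x),\xi)\). Critical points now have all \(u_i=0\), so the derivative in \(s\) is again zero. At \(s=0\) the function is \(-\sum p_i\cdot u_i+S(x,\xi)\), whose minimax is \(W(x)\) by (M3). This proves (A.5).

Now let \(W\) be the value of a control problem, with finite horizon values \(W_T\). For large \(T\), every extremal of that problem which starts over the ball and has \(p(T)=0\) starts in \(\{d<\delta\}\). Otherwise, by (A2), a limit of such extremals would be a candidate starting outside that set.

Fix such a \(T\) and a large \(\ell\). Let \(S\) be a forward chain for that problem with terminal function zero, regarded also as a function of its starting point. It satisfies the hypothesis of the first part. Its minimax at \(y\) is at most \(W_T(y)\), by (M2). Its minimax at \(x\) is at least \(W_T(x)-O(\tau)\), by Lemma 3(a). Let \(\tau\to0\) and then \(T\to\infty\) in (A.5). ///

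**Theorem 2:** The lower bound in (7) is Lemma 4 with \(W=V\) and \(\delta\) small. We prove the upper bound.

Constants \(C\) depend only on the problem and on \(b\). One such constant, \(C_1\), is specified in step 3. For large \(k\), define \(T>0\), \(m\) and \(\varepsilon\) by

\[
k=(M+2)C_1e^{5LT},\qquad m=C_1e^{3LT},\qquad \varepsilon=(M+1)e^{-rT}.
\]

We then fix \(\ell\) large, and let \(N\to\infty\) last.

Let \(Y\) be the final state of a solution on \([0,T]\) that starts at \(y\). Put \(w(x')=\rho\sqrt{\varepsilon^2+|x'-y|^2}\). Choose a smooth \(\chi\), with bounded first and second derivatives, such that

\[
\max(|q|-3\varepsilon,0)\le\chi(q)\le\max(|q|-\varepsilon,0).
\]

Let \(\Psi_s\) be the flow of \(\hat H\) from date \(0\) to date \(s\), and let \(q_T(z)\) be the costate component of \(\Psi_T(z)\). Define

\[
D(z)=-m\chi(q_T(z)).
\]

Since \(\Psi_T\) is the identity outside a compact set, \(D\) has bounded first and second derivatives.

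*Step 1: replacing the penalty by \(D\).* We claim that

\[
-k\,d\le D\quad\text{on the set }\{(x',p)\mid |x'-x|\le k+1\}. \tag{A.6}
\]

Let \(z\) be in this set. If \(d(z)\le e^{-LT}\), the extremal from \(z\) stays within distance \(1\) of a candidate on \([0,T]\). Such \(z\) form a bounded set, so for large \(\ell\) the cutoff is inactive. Hence \(|q_T(z)|\le\varepsilon\) and \(D(z)=0\).

If \(d(z)>e^{-LT}\), then (A.4) gives

\[
|q_T(z)|\le e^{LT}(1+M+d(z))\le(M+2)e^{2LT}d(z),
\]

so \(D(z)\ge-k\,d(z)\). This proves (A.6).

The Lipschitz functions \(h=-kd\) and \(\tilde h=\min(h,D)\) thus agree on the set in (A.6). The chains from \(x\) with links \(h/N\) and \(\tilde h/N\) and terminal function \(w\) have the same minimax. To see this, mollify both functions at a scale less than \(1\) and interpolate linearly between them. By (A.1) and induction on \(i\), a critical point has \(|x_i-x|\le ik/N\). It therefore stays where the two functions agree, and (M4) applies. Then let the scale tend to zero and use (M1).

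Since \(\tilde h\le D\) and \(w\ge\rho|\cdot-y|\), (M1) and (A.3) give

\[
A_{k,N}(x,y)\le c(F)+O(1/N). \tag{A.7}
\]

Here \(F\) is the exact chain for \(D\) over unit time, in \(N\) equal steps, from \(x\) and with terminal function \(w\).

*Step 2: moving the penalty to date \(T\).* Divide the links into three consecutive groups, each with at least \(N/4\) members. Let the middle group have \(N_2\) members. Change the lengths of the time intervals linearly, until those of the outer groups are zero and those of the middle group are \(1/N_2\). The critical orbits and their values do not change, so neither does the minimax.

Next, for \(0\le s\le T\), use the following exact links, with equal steps in each group:

- in the first group, those of \(\hat H\) from date \(0\) to date \(s\);
- in the middle group, those of \(D\circ\Psi_s^{-1}\) over unit time;
- in the last group, those of \(\hat H\) run backward from date \(s\) to date \(0\).

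For large \(N\) this is a family to which (M4) applies.

By (A.2), \(\Psi_s\) is a canonical transformation, so it carries orbits of \(D\) to orbits of \(D\circ\Psi_s^{-1}\). For every \(s\), the critical points therefore correspond to the same orbits \(\zeta\) of \(D\), namely those that start over \(x\) and end on the graph of \(w'\).

Let \(a_s(z)\) be the action on \([0,s]\) of the orbit of \(\hat H\) from \(z\). By (A.2), the three groups contribute

\[
a_s(\zeta(0)),\qquad \text{action}(\zeta)+a_s(\zeta(1))-a_s(\zeta(0)),\qquad -a_s(\zeta(1)).
\]

The total does not depend on \(s\). Hence the minimax at \(s=T\) is still \(c(F)\). At \(s=T\) the middle links are exactly \(-(m/N_2)\chi(p_i)\).

*Step 3: separating the two ends.* Let \(\mathcal F\) be the sum of the terms of the first group, and let \(X\) be its final state. Let \(\mathcal B(x')\) be the backward chain formed by the last group, started at \(x'\) and with terminal function \(w\). Write \(\langle v\rangle=\sqrt{1+|v|^2}\), and let \(\sum'\) run over the middle group. For \(0\le s\le1\) put

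\[
F_s=\mathcal F+3s\varepsilon\langle X-Y\rangle-{\sum}'\Bigl[(1-s)\frac m{N_2}\chi(p_i)+p_i\cdot u_i\Bigr]+\mathcal B\Bigl((1-s)X+sY+{\sum}'u_i\Bigr).
\]

Then \(F_0\) is the chain reached in step 2.

At a critical point of \(F_s\), let \(q\) be the derivative of \(\mathcal B\) with respect to its starting point. The last group describes an orbit of \(\hat H\) whose costate is \(q\) at date \(T\) and has norm at most \(\rho\) at date \(0\). By (A.4),

\[
e^{rT}|q|\le(1+\rho)e^{LT}.
\]

Differentiating with respect to the middle \(u_i\) gives \(p_i=q\) throughout the middle group. The first group describes an orbit of \(\hat H\) from \(x\) whose final costate has norm at most \(|q|+3\varepsilon\). By (A.4), its current value costate is at most \(Ce^{2LT}\) on \([0,T]\), and \(|X|\le Ce^{3LT}\). The same bound holds for \(|Y|\).

None of these constants depends on \(m\), \(T\), \(\ell\) or \(N\). So we can choose \(C_1\) such that \(|X-Y|\le m\) at every critical point. At such a point,

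\[
\begin{aligned}
\partial_sF_s&=3\varepsilon\langle X-Y\rangle+m\chi(q)-q\cdot(X-Y)\\
&\ge m\max(|q|-3\varepsilon,0)-(|q|-3\varepsilon)|X-Y|\ \ge\ 0.
\end{aligned}
\]

By (M4), \(c(F)=c(F_0)\le c(F_1)\).

*Step 4: evaluating the two ends.* The function \(F_1\) is a sum of two functions of separate variables.

The first is the forward chain from \(x\) with terminal function \(3\varepsilon\langle X-Y\rangle\). For large \(\ell\), its critical points are true extremals with \(|p(T)|\le3(M+1)\). By (A2) and (A3) they have \(|X|\le Ce^{gT}\), and likewise \(|Y|\le Ce^{gT}\). By (M2), its minimax is at most

\[
V_T(x)+Ce^{-(r-g)T}.
\]

The second is a backward chain from \(Y\) with terminal function \(w\), whose first \(N_2\) intervals have length zero. By Lemma 3(b), its minimax is at most

\[
-V_T(y)+\rho\varepsilon+O(1/N).
\]

Combining (A.7), (M3) and (4), we obtain

\[
\limsup_{N\to\infty}A_{k,N}(x,y)\le V(x)-V(y)+Ce^{-(r-g)T}.
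\]

This gives the upper bound in (7), with \(\theta=(r-g)/(5L)\). ///

**Theorem 4:** Apply Lemma 4 with \(2\delta\) in place of \(\delta\), and then Theorem 2. For every \(k\ge C\),

\[
W(x)-W(y)\le V(x)-V(y)+Ck^{-\theta}+2(3k+\rho)\delta.
\]

Take \(k=C\delta^{-1/(1+\theta)}\). The opposite inequality follows by interchanging \(x\) and \(y\). ///

**Theorem 3:** Theorem 4 applies for every \(\delta\in(0,\frac12]\), which gives (i). By (5), the compact sets \(P_1^*(x)\) and \(P_2^*(x)\) then have the same convex hull. This gives (ii), and the last part of Lemma 2 gives (iii). ///

## Footnotes

¹ The integral in (1) is read as the upper limit of the integrals over \([0,T]\). By Lemma 1 the supremum is attained on a path for which the integral converges absolutely. "Smooth" means \(C^\infty\).

² Under (A2), the costate is bounded if and only if \(e^{-\kappa t}p(t)\to0\). One may take \(\kappa=r\) when \(H_x\) is bounded, and also in the adjustment cost model with proportional depreciation. By (A3), every candidate satisfies Michel's [14] condition \(e^{-rt}H\to0\), which is the one used in [5]. If that condition admits further extremals with unbounded costates, they are not counted in our \(P(x)\).
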